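# Characterizing Adjustable Regret by Consistency under Pooling of Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjustable regret minimization (ARM) controls conservatism by comparing rewards with a multiple of the ex post optimum, but it is only one of many ways to interpolate between the classical robust criteria. This paper asks what singles it out. The answer rests on consistency under pooling: an action recommended for each of two uncertainty sets should be recommended for their union. Among criteria on all finite problems that are symmetric, continuous, responsive to improvements, and unaffected by strongly dominated actions, this requirement leaves exactly maximax and the criteria that minimize a worst-case generalized regret. Adding invariance to the unit and origin of rewards leaves exactly ARM with a parameter in $[0,\infty]$. No ordering, convexity, or reference to hindsight is assumed, so both the worst case and the benchmark are conclusions. Absolute and relative regret are also characterized, without the axiom by which earlier characterizations of regret introduce the ex post optimum.

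*Keywords:* robust optimization, decision criteria, adjustable regret, axiomatization, consistency

## 1. Introduction.

Robust optimization (RO) chooses an action when the scenario is only known to lie in an uncertainty set. The usual criteria are maximin reward, absolute regret (Savage 1951), and relative regret or competitive ratio (Borodin and El-Yaniv 2005). Lan (2023) proposes adjustable regret minimization (ARM), which minimizes the worst shortfall of the reward from $\beta$ times the ex post optimal reward. It passes from maximin through absolute regret toward maximax as $\beta$ grows. The same expression, with $\beta\in[0,1]$, serves as a unifying computational device in Anunrojwong et al. (2024).

There are many other ways to connect these criteria. One could average the maximin and regret objectives, transform the benchmark nonlinearly, or use a different benchmark altogether. Lan (2023) verifies eight axioms for ARM in the manner of Milnor (1954), but does not address the converse. The converse in fact fails, as an example in Section 5.2 shows. It is therefore natural to ask whether any principle forces this particular family.

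This paper finds one in a property absent from that list. Suppose two analysts draw up different uncertainty sets for the same decision, and the criterion recommends the same action to both. Then it should still recommend that action when they pool their scenarios. Together with five basic requirements, none of which mentions regret, this property determines the criterion on all finite problems up to the value of $\beta$.

The closest earlier results concern $\beta=1$. Milnor (1954) characterizes absolute regret with axioms that include ordering, convexity, and special row adjunction. The last says that an added action does not affect the other comparisons unless it raises the ex post optimum in some scenario. Hayashi (2008) and Stoye (2011) work with choices instead of orderings, but retain versions of this axiom. The benchmark is thus part of the hypotheses. Here an action is only assumed irrelevant when a single other action beats it in every scenario, and the benchmark is derived with the help of pooling and responsiveness. In bargaining theory, Karos et al. (2018) characterize a family whose logarithmic form resembles ARM, again assuming dependence on the ideal payoffs.

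Pooling conditions also have a history. They are central to the characterization of scoring rules by Young (1975), and Congar and Merlin (2012) characterize the maximin voting rule in a related way. Brafman and Tennenholtz (2000) use closure under unions to represent behavior by maximin, regret, or competitive ratio. Their utilities are constructed from the behavior, so the same axioms serve for all three criteria. Here rewards are given, and the task is to find every admissible way of using them.

Four results are contributed, all for criteria defined on finite problems. (1) The criteria satisfying pooling and four basic axioms are completely classified. (2) Within this class, ARM is characterized by linearity, or equivalently by the possibility of solving independent problems separately. (3) Absolute regret, and relative regret for positive rewards, are characterized without ordering, convexity, or special row adjunction. (4) The parameter $\beta$ is identified by one certainty equivalent, and it orders the criteria by their willingness to recommend riskless actions.

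Section 2 states the axioms, and Section 3 develops their consequences. Section 4 proves the characterizations. Section 5 treats the control parameter and the independence of the axioms, and Section 6 concludes.

## 2. Formulation.

A *problem* is a reward function $r:X\times\mathcal U\to\mathbb R$, where the action set $X$ and the uncertainty set $\mathcal U$ are finite and nonempty. In a multistage problem, $X$ is the set of policies. The vector of ex post optimal rewards $r^*(\zeta)=\max_{x\in X} r(x,\zeta)$ is called the *ceiling* of the problem.

A *criterion* $C$ assigns to every problem a nonempty set $C(r)\subseteq X$ of *recommended* actions. For $\beta\in[0,\infty)$, the ARM criterion $C_\beta$ recommends the minimizers of

$$\bar D(x;\beta)=\max_{\zeta\in\mathcal U}\ \{\beta r^*(\zeta)-r(x,\zeta)\}.\tag{1}$$

The endpoint $C_\infty$ is defined as maximax, which recommends the maximizers of $\max_\zeta r(x,\zeta)$. The following axioms are considered.

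**Axiom 1 (symmetry):** *Renaming actions or scenarios, or repeating a scenario, does not change which actions are recommended.*

**Axiom 2 (continuity):** *If $r^i\to r$ on a fixed $X\times\mathcal U$ and $x\in C(r^i)$ for all $i$, then $x\in C(r)$.*

**Axiom 3 (responsiveness):** *If the reward of a recommended action is strictly increased in every scenario, with the other actions unchanged, it becomes the only recommended action.*

**Axiom 4 (dominated actions):** *Deleting an action that is strictly worse than one other action in every scenario does not change the recommended set.*

**Axiom 5 (pooling):** *Let $\mathcal U$ be the disjoint union of nonempty sets $\mathcal U_1$ and $\mathcal U_2$. An action recommended in the restrictions of $r$ to both $X\times\mathcal U_1$ and $X\times\mathcal U_2$ is recommended in $r$.*

**Axiom 6 (linearity):** *$C(\lambda r+\mu)=C(r)$ for all $\lambda>0$ and $\mu\in\mathbb R$.*

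An *outcome* $\langle b,p\rangle$, with $p\le b$, records that $p$ was earned when $b$ was attainable. Let $H=\{\langle b,p\rangle:p<b\}$.

**Definition 1 (Generalized Regret).** *A regret function is a real function $\phi(b,p)$, defined for $p\le b$, that is jointly continuous on $H$, nondecreasing in $b$, and continuous and strictly decreasing in $p\in(-\infty,b]$ for each $b$. The criterion $C^\phi$ recommends the minimizers of*

$$\Phi(x)=\max_{\zeta\in\mathcal U}\phi\big(r^*(\zeta),r(x,\zeta)\big).\tag{2}$$

From now on, an action is written as its *row* of rewards $x=(x_\zeta)$, and a ceiling as $\mathbf b=(b_\zeta)$. Different actions may have equal rows. Inequalities between rows, including strict ones, hold in every scenario. The row $x+\epsilon$ has $\epsilon$ added to every entry, and $(x,x')$ denotes concatenation.

**Lemma 1.** *Maximax and every $C^\phi$ satisfy Axioms 1–5.*

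Proof: The claims for maximax are immediate. For $C^\phi$, Axiom 1 is clear. A strongly dominated action does not affect the ceiling and has a strictly larger $\Phi$ than its dominator, which gives Axiom 4. The value of $\Phi$ on a union is the larger of its values on the parts, which gives Axiom 5.

For Axiom 3, raise a recommended $x$ to $x'>x$, and mark the new quantities by primes. Any other action $y$ has $\Phi'(y)\ge\Phi(y)\ge\Phi(x)$. If $b'_\zeta=b_\zeta$, then $\phi(b'_\zeta,x'_\zeta)<\Phi(x)$. Otherwise $x'_\zeta=b'_\zeta>y_\zeta$, so $\phi(b'_\zeta,x'_\zeta)<\phi(b'_\zeta,y_\zeta)$. Hence $\Phi'(x')<\Phi'(y)$.

For Axiom 2, first note that $\phi$ is upper semicontinuous. Indeed, if $\langle b_i,p_i\rangle\to\langle b,b\rangle$, then $\limsup\phi(b_i,p_i)\le\phi(b,p)$ for every $p<b$, and one can let $p\uparrow b$. Now suppose $\Phi(y)<\Phi(x)=\phi(b_\zeta,x_\zeta)$. Then $x_\zeta<y_\zeta\le b_\zeta$, so $\phi$ is continuous at $\langle b_\zeta,x_\zeta\rangle$. Thus $\Phi(y)<\Phi(x)$ persists in all nearby problems. ∎

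## 3. Properties.

Throughout this section, $C$ is an arbitrary criterion satisfying Axioms 1–5. Some elementary facts are collected first.

**Lemma 2.**

*(a) An action that is not recommended remains so in all sufficiently close problems.*

*(b) A recommended action stays recommended when its row is weakly raised.*

*(c) A recommended action stays recommended when a row weakly below an existing row is added.*

*(d) Let $C'$ satisfy Axioms 2 and 3. If $x\in C(r)$ whenever $C'(r)=\{x\}$, then $C=C'$.*

Proof: Part (a) restates Axiom 2. Parts (b) and (c) follow from Axioms 3 and 4 by taking limits. For (d), let $r_\epsilon$ be $r$ with $x$ raised by $\epsilon>0$. If $x\in C'(r)$, then $C'(r_\epsilon)=\{x\}$, so $x\in C(r_\epsilon)$, and $x\in C(r)$ in the limit. Hence $C'\subseteq C$ on every problem. If $x\in C(r)$, then $\emptyset\ne C'(r_\epsilon)\subseteq C(r_\epsilon)=\{x\}$, and $x\in C'(r)$ in the limit. ∎

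**Definition 2 (Revealed Comparison).** *For rows $x,y\le\mathbf b$, write $x\succeq_{\mathbf b}y$ if, possibly after repeating scenarios, there is a problem with ceiling $\mathbf b$ that contains $x$ and $y$ as different actions and in which $x$ is recommended. Such a problem is called a witness.*

By Axiom 1, this relation depends only on the set of triples $\{(b_\zeta,x_\zeta,y_\zeta):\zeta\in\mathcal U\}$. The subscript is dropped when the ceiling is clear. Neither completeness nor transitivity is known at this point. The next lemma is where the ex post optimum acquires its role.

**Lemma 3.** *If $x$ is the only recommended action in a problem $P$ with ceiling $\mathbf b$, then $y\not\succeq_{\mathbf b}x$ for every other action $y$ of $P$.*

Proof: By contradiction. Let $Q$ be a witness for $y\succeq_{\mathbf b}x$. After repeating scenarios, $P$ and $Q$ have the same uncertainty set, the same ceiling, and the same rows $x$ and $y$. Let $L$ be smaller than all their entries.

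For each action $z$ of $Q$ other than $x,y$, and each scenario $\zeta$, add to $P$ a row equal to $z_\zeta$ at $\zeta$ and to $L$ elsewhere. Enlarge $Q$ in the same way, using the original actions of $P$. Add constant rows $L$ until the two problems have equally many actions, and name those other than $x,y$ as $1,\dots,n$. Since the ceilings agree, every added row is weakly below an original row of its problem. In each scenario, the rewards of actions $1,\dots,n$ now form the same multiset in both problems.

Let $\hat P$ pool the $n!$ copies of the enlarged $P$ obtained by permuting actions $1,\dots,n$, and define $\hat Q$ likewise. Then $\hat P=\hat Q$ up to the names of scenarios. By Lemma 2(c) and Axioms 1 and 5, $y$ is recommended in $\hat Q$. After $y$ is raised by $\epsilon>0$, it is therefore the only recommended action there.

On the other hand, for small $\epsilon$, Lemma 2(a) shows that $x$ is still recommended in $P$ after $y$ is raised by $\epsilon$. The added rows remain weakly below original rows. So Lemma 2(c) and Axioms 1 and 5 make $x$ recommended in $\hat P$ with $y$ raised, a contradiction. ∎

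Combining permuted copies is a familiar device in consistency arguments (Young 1975, Brandl and Brandt 2019). The added rows allow it to erase everything about the other actions except their maximum.

**Lemma 4.** *The revealed comparison has the following properties.*

*(i) If $x\succeq_{\mathbf b}y$ and $x'\succeq_{\mathbf b'}y'$, then $(x,x')\succeq_{(\mathbf b,\mathbf b')}(y,y')$.*

*(ii) $\mathbf b\succeq_{\mathbf b}y$ for every $y\le\mathbf b$.*

*(iii) If $x\succeq_{\mathbf b}y$, $x\le x'\le\mathbf b$, and $y'\le y$, then $x'\succeq_{\mathbf b}y'$.*

*(iv) If $x\succeq_{\mathbf b}y$, $x'>x$, and $\mathbf b'=\max(\mathbf b,x')$, then $y\not\succeq_{\mathbf b'}x'$.*

*(v) In a problem with ceiling $\mathbf b$, an action $x$ is recommended if and only if $x\succeq_{\mathbf b}y$ for every other action $y$.*

Proof: For (i), pad the two witnesses to the same size with strongly dominated rows, and apply Axiom 5. For (ii), add $y$ to the problem whose only row is $\mathbf b$, using Lemma 2(c). Part (iii) follows from Lemma 2(b,c). For (iv), raise $x$ to $x'$ in a witness, and apply Axiom 3 and Lemma 3.

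Necessity in (v) holds by definition. For sufficiency, raise $x$ by $\epsilon$. By (iv), no other action can then be recommended, so $x$ is. Let $\epsilon\downarrow0$. ∎

An application of (i) will simply be called pooling.

### 3.1. Viability.

Maximax never recommends a row lying strictly below the ceiling. It will turn out that this separates it from every other admissible criterion.

**Definition 3 (Viability).** *An outcome $\langle b,q\rangle$ is viable if the constant row $q$ is recommended in some problem with constant ceiling $b$. A level $b$ is cautious if $\langle b,q\rangle$ is viable for all $q<b$.*

For $p,q\le b$, let $\Gamma(b,q,p)$ be the problem with rows $(q,q)$, $(b,p)$, and $(p,b)$. By symmetry, its last two rows are either both recommended or both not.

If $\langle b,q\rangle$ is viable, then under the constant ceiling $b$,

$$(q,q)\succeq(b,L)\quad\text{for all sufficiently low }L.\tag{3}$$

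To see this, take a problem showing viability, with at least two scenarios. Use Lemma 2(c) to add a row equal to $b$ in one scenario and to $L$ elsewhere. By (3) and Lemma 4(v), the constant row is then recommended in $\Gamma(b,q,L)$.

**Lemma 5.** *If $\langle b,t_0\rangle$ is viable for some $t_0<b$, then $b$ is cautious. The set of cautious levels is open.*

Proof: All ceilings are constantly $b$ unless indicated. Fix $q'<b$, and choose $q<q'$ and $t\in(t_0,b)$. By (3) and Axiom 3, there is $L<q$ such that $(t,t)$ is the only recommended row of $\Gamma(b,t,L)$. Put

$$x=(t,t,b,q),\qquad y=(b,L,L,L),\qquad z=(L,b,b,b).$$

First, $y\not\succeq x$. For small $\delta\in(0,q-L)$, Lemma 2(a) gives

$$(t,t)\succeq_{(b+\delta,b)}(b+\delta,L+\delta).$$

Also $(b,q)\succeq(q,b)$ by the symmetry of the problem with these two rows, so $(b,q)\succeq(L+\delta,L+\delta)$ by Lemma 4(iii). Pooling gives $x\succeq_{(b+\delta,b,b,b)}y+\delta$, and Lemma 4(iv) excludes $y\succeq x$.

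Consequently $y$ is not recommended among $x,y,z$, and this remains true when the third entry of $x$ is slightly lowered. Since $y\succeq z$ by Axiom 1, Lemma 3 shows that $z$ is not the only recommended action. So the lowered $x$ is recommended. Raising it slightly produces a row $u$ that is the only recommended action among $u,y,z$, has all entries below $b$, and has $u_4<q'$.

Now repeat the fourth scenario and add the row $w=(b,b,b,b,L)$. By Lemma 3, $y\not\succeq u$ and $z\not\succeq u$, so neither $y$ nor $z$ is recommended. The row $z$ has become $(L,b,b,b,b)$, so $z\succeq w$ by symmetry, and $w$ cannot be the only recommended action. Hence $u$ is recommended, and $u\succeq w$.

Suppose $\langle b,q'\rangle$ were not viable. Then $\Gamma(b,q',L)$ would give $(b,L)\succeq(q',q')$. Pooling with Lemma 4(ii) would give $w\succeq(b,b,b,q',q')$. The last row is strictly above $u$, which contradicts $u\succeq w$ by Lemma 4(iv). Thus $b$ is cautious.

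Finally, by Lemma 2(a), $(t,t)$ is recommended in $\Gamma(b',t,L)$ for all $b'$ near $b$. These levels are cautious by the first assertion. ∎

### 3.2. Ordering.

Let $\succ$ and $\sim$ denote the strict and symmetric parts of $\succeq$.

**Lemma 6.** *If every entry of $\mathbf b$ is cautious, then $\succeq_{\mathbf b}$ is complete, closed, and transitive on the rows weakly below $\mathbf b$. Moreover, $x>y$ implies $x\succ y$.*

Proof: Consider any bounded family of such rows, and let $m$ be strictly below all their entries. Double every scenario, and put $s_1=(\mathbf b,L,\dots,L)$ and $s_2=(L,\dots,L,\mathbf b)$. For low $L$, (3) and pooling show that the constant row $m$ satisfies $m\succeq s_i$ for $i=1,2$. By Lemma 4(iii,iv), $x\succ s_i$ for every $x$ in the family.

Adding $s_1,s_2$ to finitely many rows of the family thus gives a problem with the required ceiling, in which neither $s_i$ is recommended. With two rows this proves completeness, and with three it excludes strict cycles of length three. By Lemma 4(v), $x\succeq y$ holds exactly when $x$ is recommended among $x,y,s_1,s_2$, so Axiom 2 gives closedness.

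Lemma 4(iv) and completeness give the implication

$$x\succeq y\ \text{ and }\ y>y'\quad\Longrightarrow\quad x\succ y',\tag{4}$$

because $y'\succeq x$ would exclude $x\succeq y$. Taking $x=y$ proves the last assertion.

For transitivity, suppose $x\succeq y\succeq z\succ x$. For small $\epsilon>0$, closedness gives $z-\epsilon\succ x$, while (4) gives $y\succ z-\epsilon$. For small $\delta>0$, the same two facts give

$$x\succ y-\delta\succ z-\epsilon\succ x,$$

which is an excluded cycle. ∎

**Lemma 7.** *If $b$ is cautious and $q<b$, then $(q,q)\succeq(b,q)$ under the constant ceiling $b$.*

Proof: As in the arguments of Arrow and Hurwicz (1972), two rows $u,v$ with the same set $S$ of entries are indifferent. Indeed, repeat each scenario $|S|$ times, and let $w$ run through $S$ on its copies. The pairs $(u_\zeta,w_\zeta)$ and the pairs $(w_\zeta,u_\zeta)$ both form the set $S\times S$, so completeness gives $u\sim w$. Likewise $v\sim w$.

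Suppose $(b,q)\succ(q,q)$. By (3), completeness, and closedness, there is $p<q$ with $(q,q)\sim(b,p)$. Pooling with $p\succeq p$ and with $b\succeq b$ yields

$$(p,p,q)\sim(q,q,p)\succeq(b,p,p)\sim(b,p,b)\succeq(q,q,b).$$

But $(q,q,b)>(p,p,q)$, contrary to Lemma 6. ∎

**Lemma 8.** *Either every level is cautious, or $C$ is maximax.*

Proof: By Lemmas 4(v), 5, and 7, a level $b$ is cautious exactly when the constant row is recommended in $\Gamma(b,b-1,b-1)$. The set of cautious levels is therefore closed. It is also open, so it is either $\mathbb R$ or empty. Suppose it is empty.

Then $(c,p)$ is recommended in $\Gamma(c,q,p)$ for all $p,q<c$. Letting $q\uparrow c$, and using Lemma 4(ii) when $p=c$, gives

$$(c,p)\succeq_{(c,c)}(c,c)\quad\text{for all }p\le c.\tag{5}$$

Take a problem with a unique maximax action $y$, and suppose another action $x$ is recommended. Choose $c$ below the largest entry of $y$ and above every entry of the other actions. Raise $x$ to the constant row $c$ and delete all actions except $x,y$. By Axioms 3 and 4, only the constant row is recommended.

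However, the row $\min(y,c)$ attains $c$. Pooling instances of (5) and applying Lemma 4(v) shows that it is recommended against the constant row $c$. By Lemma 2(b), so is $y$, a contradiction. Hence a unique maximax action is always recommended, and Lemma 2(d) applies. ∎

## 4. Characterization.

### 4.1. Generalized Regret.

Outcomes can be compared through two-by-two problems. For $o=\langle b,p\rangle$ and $o'=\langle b',p'\rangle$ in $H$, write $o\trianglelefteq o'$ if the first row is recommended in

$$\begin{pmatrix}p&b'\\ b&p'\end{pmatrix}.\tag{6}$$

The first action risks only $o$ and the second only $o'$, so the relation says that $o$ is no more objectionable than $o'$. By Lemma 4(v), it is equivalent to $(p,b')\succeq_{(b,b')}(b,p')$.

**Lemma 9.** *Let $C$ satisfy Axioms 1–5 and differ from maximax. Then some regret function $\phi$ represents $\trianglelefteq$, in the sense that $o\trianglelefteq o'$ if and only if $\phi(o)\le\phi(o')$ on $H$. Every regret function with this property satisfies $C=C^\phi$.*

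Proof: By Lemma 8 every level is cautious, so Lemmas 6 and 7 apply throughout. The main step is that a less objectionable outcome is masked by a more objectionable one:

$$\langle b,p\rangle\trianglelefteq\langle b',p'\rangle\quad\Longrightarrow\quad(p,p')\succeq_{(b,b')}(b,p').\tag{7}$$

Indeed, under the ceiling $(b,b',b')$,

$$(p,p',p')\succeq(p,b',p')\succeq(b,p',p').$$

The first comparison pools $p\succeq p$ with Lemma 7. The second pools the hypothesis with $p'\succeq p'$. Removing the repeated scenario gives (7).

The relation $\trianglelefteq$ is complete, and it is closed by Axiom 2. For transitivity, let $o_i=\langle b_i,p_i\rangle$ and $o_1\trianglelefteq o_2\trianglelefteq o_3$. If $o_1\trianglelefteq o_3$ fails, then $o_3\trianglelefteq\langle b_1,p_1+\epsilon\rangle$ for a small $\epsilon>0$. Under the ceiling $(b_1,b_2,b_3)$, pooling gives

$$(p_1,p_2,p_3)\succeq(b_1,p_2,p_3)\succeq(b_1,b_2,p_3)\succeq(p_1+\epsilon,b_2,b_3),$$

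where the first two steps use (7). The last row is strictly above the first, contrary to Lemma 6.

A complete, transitive, closed relation on a subset of Euclidean space has a continuous numerical representation (Debreu 1964). Let $\phi$ be one for $\trianglelefteq$, made bounded by composition with $\arctan$.

If $p<p'<b$ and $\langle b,p\rangle\trianglelefteq\langle b,p'\rangle$, then Lemma 7 gives $(p,p)\succeq(p,b)\succeq(b,p')$, contrary to Lemma 6. So $\phi$ strictly decreases in $p$. If $p<b<b'$, start from the symmetric problem with rows $(p,b)$ and $(b,p)$, and raise the first to $(p,b')$. Lemma 2(b) gives $\langle b,p\rangle\trianglelefteq\langle b',p\rangle$, so $\phi$ is nondecreasing in $b$. Setting $\phi(b,b)=\lim_{p\uparrow b}\phi(b,p)$ preserves both properties and gives a regret function.

Finally, let $\phi$ be any regret function representing $\trianglelefteq$, and suppose $C^\phi(r)=\{x\}$. Let $y$ be another action, with $\Phi(y)$ attained at scenario $\eta$. For small $\epsilon>0$,

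$$\phi(b_\zeta,x_\zeta-\epsilon)<\phi(b_\eta,y_\eta)\quad\text{for all }\zeta.$$

In particular $y_\eta<x_\eta\le b_\eta$, so all these outcomes lie in $H$. By (7),

$$(x_\zeta-\epsilon,y_\eta)\succeq_{(b_\zeta,b_\eta)}(b_\zeta,y_\eta)\quad\text{for every }\zeta\ne\eta.$$

Pool these comparisons with $y_\eta\succeq y_\eta$, remove the repetitions of $\eta$, and apply Lemma 4(iii) to obtain $x\succeq_{\mathbf b}y$. Thus $x\in C(r)$ by Lemma 4(v), and $C=C^\phi$ by Lemmas 1 and 2(d). ∎

**Theorem 1.** *A criterion on finite problems satisfies Axioms 1–5 if and only if it is maximax or equals $C^\phi$ for a regret function $\phi$.*

Proof: Combine Lemmas 1 and 9. ∎

The two classical regret criteria now follow from their invariances alone.

**Corollary 1.** *(i) Minimax absolute regret is the only criterion on finite problems that satisfies Axioms 1–5 and is unaffected by adding a constant to all rewards of one scenario.*

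*(ii) On finite problems with positive rewards, maximizing $\min_\zeta r(x,\zeta)/r^*(\zeta)$ is the only criterion that satisfies Axioms 1–5 and is unaffected by multiplying all rewards of one scenario by a positive constant.*

Proof: Absolute regret has the properties in (i). Maximax lacks the invariance, as the rows $(1,0)$ and $(0,1)$ show. For any other criterion with these properties, subtract $b$ and $b'$ from the columns of (6). Then $o\trianglelefteq o'$ is equivalent to $\langle0,p-b\rangle\trianglelefteq\langle0,p'-b'\rangle$, and hence to $b-p\le b'-p'$. Lemma 9 applies with $\phi(b,p)=b-p$.

Taking logarithms of rewards preserves Axioms 1–5 and turns (ii) into (i). ∎

### 4.2. Adjustable Regret.

The *sum* of problems $r$ and $r'$ has actions $X\times X'$, scenarios $\mathcal U\times\mathcal U'$, and rewards $r(x,\zeta)+r'(x',\zeta')$. A criterion is *decomposable* if $(x,x')$ is recommended in the sum whenever $x\in C(r)$ and $x'\in C(r')$. This says that independent problems may be solved separately. A similar condition for stochastic choice is studied by Sandomirskiy and Tamuz (2023).

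**Theorem 2.** *For a criterion $C$ on finite problems, the following are equivalent:*

*(i) $C$ satisfies Axioms 1–6;*

*(ii) $C$ satisfies Axioms 1–5 and is decomposable;*

*(iii) $C=C_\beta$ for some $\beta\in[0,\infty]$.*

Proof: Assume (iii). Lemma 1 gives Axioms 1–5. Replacing $r$ by $\lambda r+\mu$ changes (1) to $\lambda\bar D(x;\beta)+(\beta-1)\mu$, and (1) is additive over sums. The maximax objective behaves likewise. Hence (i) and (ii) hold.

Conversely, assume (i) or (ii) with $C\ne C_\infty$, and take $\phi$ from Lemma 9. The first claim is that

$$\trianglelefteq\ \text{ is invariant under }\ \langle b,p\rangle\mapsto\langle\lambda b+\mu,\lambda p+\mu\rangle,\qquad\lambda>0.\tag{8}$$

Under (i), this is immediate from (6).

Under (ii), summing with a one-by-one problem gives invariance under translations. For scaling, let $o\trianglelefteq o'$ as in (6), and let $w=\langle c,s\rangle\in H$. Sum (6) with the symmetric problem having rows $(s,c)$ and $(c,s)$. The action $(1,1)$ is recommended, and one of its outcomes is $o+w$. The outcomes of action $(2,1)$ are

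$$\langle b+c,b+s\rangle,\quad\langle b+c,b+c\rangle,\quad o'+w,\quad\langle b'+c,p'+c\rangle.$$

The first two have strictly smaller $\phi$ than $o+w$, and the fourth has smaller $\phi$ than the third. Therefore $o+w\trianglelefteq o'+w$.

Replacing one summand at a time gives $no\trianglelefteq no'$ for every positive integer $n$. If $\phi(o)<\phi(o')$, apply this to $\langle b,p-\epsilon\rangle\trianglelefteq o'$ to get $\phi(no)<\phi(no')$. Invariance thus holds for positive rational $\lambda$, and closedness extends it to all $\lambda>0$. This proves (8).

Next, identify $\langle b,p\rangle\in H$ with the increasing affine map $g(t)=p+(b-p)t$, so that $b=g(1)$. This makes $H$ a group with identity $\langle1,0\rangle$, and (8) is invariance under left composition. Hence

$$K=\{g\in H:\phi(g)=\phi(1,0)\}$$

is a closed subgroup, and the level sets of $\phi$ are its left cosets. By strict monotonicity in $p$, each value of $g(1)$ occurs at most once in $K$. By continuity and the intermediate value theorem, every value sufficiently near $1$ does occur. There are two cases.

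*Case 1: $K$ contains a translation by some $\mu\ne0$.* Suppose it also contains a map $g$ of slope $\lambda\ne1$. Conjugation gives the translations by $\lambda^n\mu$ for all $n\in\mathbb Z$, so the closed group $K$ contains all translations. Composing $g$ with one of them gives a nonidentity element fixing $1$, which is impossible. Thus $K$ consists of translations. It contains all small ones, and hence all of them. Its cosets are the level sets of $b-p$. Put $\beta=1$.

*Case 2: $K$ contains no nontrivial translation.* Commutators of affine maps are translations, so $K$ is abelian. Each nonidentity element has exactly one fixed point, and commutativity makes this a common point $t_0$. Here $t_0\ne1$, because $g(1)$ varies over $K$. Since $g(1)=t_0+\lambda(1-t_0)$ for an element of slope $\lambda$, all slopes near $1$ occur, and hence all positive slopes occur. So $K$ is the full stabilizer of $t_0$. Its left cosets are the level sets of

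$$g(t_0)=(t_0-1)(\beta b-p),\qquad\text{where }\beta=\frac{t_0}{t_0-1}.$$

In both cases, $\phi(b,p)=h(\beta b-p)$ on $H$ for a function $h$ on an open interval. Varying $p$ shows that $h$ is strictly increasing near every point, and therefore throughout. Since $\phi$ is nondecreasing in $b$, it follows that $\beta\ge0$. So $\beta b-p$ is a regret function representing $\trianglelefteq$, and Lemma 9 gives $C=C_\beta$. ∎

The range of the parameter is part of the conclusion. The values $\beta>1$, which extrapolate beyond absolute regret, satisfy the same axioms as those in $[0,1]$.

## 5. Interpretation.

### 5.1. The Control Parameter.

An action with a constant row is *riskless*. In the spirit of the comparative risk aversion of Yaari (1969), call $C$ *at least as conservative as* $C'$ if, in every problem, each riskless action recommended by $C'$ is also recommended by $C$.

**Corollary 2.** *(i) Consider two actions, one paying a constant $s$ and the other having smallest reward $m$ and largest reward $M$, where $m<s<M$. Then $C_\beta$ recommends the riskless action if and only if $s-m\ge\beta(M-s)$.*

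*(ii) $C_\beta$ is at least as conservative as $C_{\beta'}$ if and only if $\beta\le\beta'$. In particular, the parameter in Theorem 2 is unique, and the criteria satisfying Axioms 1–6 are totally ordered by conservatism.*

Proof: Let $\bar r=\max_\zeta r^*(\zeta)$. For finite $\beta$, a riskless action paying $s$ has objective $\beta\bar r-s$. It is therefore recommended exactly when every action $y$ has a scenario $\zeta$ with

$$s-y_\zeta\ge\beta\big(\bar r-r^*(\zeta)\big).\tag{9}$$

In (i), this requires $y_\zeta\le s$, in which case $r^*(\zeta)=s$, and the best choice is $y_\zeta=m$. Maximax never recommends the riskless action in (i), in agreement with the inequality at $\beta=\infty$.

Condition (9) becomes weaker as $\beta$ decreases. If maximax recommends a riskless action, then $r^*\equiv s$ and (9) holds for every finite $\beta$. This proves sufficiency in (ii). If $\beta>\beta'$, apply (i) with $m=0$, $M=1$, and $\beta'<s/(1-s)<\beta$. ∎

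A decision maker who accepts Axioms 1–6 therefore has one question to answer: what sure amount $s$ is equivalent to an action paying either $0$ or $1$? The answer gives $\beta=s/(1-s)$ and determines the recommendation in every finite problem.

### 5.2. Independence of the Axioms.

**Theorem 3.** *None of Axioms 1–6 follows from the other five.*

Proof: Each criterion below violates the indicated axiom. It satisfies the other five by inspection or by the arguments of Lemma 1.

*Axiom 1.* Maximize the average reward over scenarios. This is affected by repeating a scenario.

*Axiom 2.* Order outcomes lexicographically by $(-p,b)$, and minimize the largest outcome. Of the rows $(0,2)$ and $(1,0)$, only the first is recommended. The second is recommended after being raised by any $\epsilon>0$.

*Axiom 3.* Minimize (1) with $\beta=-1$. Both $(1,0)$ and $(0,1)$ are recommended, but after the first is raised to $(3,\tfrac12)$, only the second is.

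*Axiom 4.* Minimize the worst shortfall from the mean reward of all actions, which is the mean regret discussed by Anderson and Zachary (2022). Adding $(-1,-4)$ breaks the tie between $(1,0)$ and $(0,1)$.

*Axiom 5.* Minimize $\bar D(x;0)+\bar D(x;1)$. For $x=(14,14,0,4)$ and $y=(10,20,1,1)$, the objective values are as follows.

| Scenarios | $x$ | $y$ | Recommended |
|---|---|---|---|
| First two | $-8$ | $-6$ | $x$ |
| Last two | $1$ | $2$ | $x$ |
| All four | $6$ | $3$ | $y$ |

*Axiom 6.* Use $\phi(b,p)=e^b-e^p$. The threshold for a riskless action against $(0,M)$ is $\log\big((1+e^M)/2\big)$, which is not proportional to $M$. ∎

The objective in the fifth example is continuous and is convex in the row for a fixed ceiling. It is unchanged by adding a mixture of scenarios, or an action that leaves the ceiling intact. Its ranking therefore satisfies all eight axioms listed by Lan (2023), with ordering and continuity read as in Milnor (1954). It is also decomposable. Yet it is not an ARM criterion, since it reverses a recommendation on which two uncertainty sets agree.

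## 6. Conclusion.

On finite problems, and under four basic axioms, consistency under pooling forces a criterion to be maximax or to minimize the worst value of a function of the reward and the ex post optimum. Linearity or decomposability then reduces this function to $\beta r^*-r$. The ARM family is thus the complete list of criteria with these properties, and its parameter is their only degree of freedom.

The proofs apply the axioms to all finite reward matrices, so they do not cover a criterion defined only on convex action sets, such as those of robust linear programs. Finding the corresponding characterization on that domain is left open. It would also be of interest to classify the criteria that remain when dominated actions are allowed to affect the benchmark.
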